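# The Price of a Lottery: Tight Limits for Decomposed Policy Iteration after a Capacity-Constrained Pilot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital health programs use pilot data to decide which patients receive a scarce intervention. Baek et al. (2023) proposed Decomposed Policy Iteration (DecompPI) for this task. They gave conditions under which it improves on the pilot and, in a two-state model, captures nearly half of the optimal improvement. Both guarantees assume that the pilot treats patients independently, whereas a pilot with fixed staff holds a lottery for a fixed number of slots. We determine how much of each guarantee survives. When interventions are scarce and the waiting list has a stable expected length, the worst-case factors $1$ and $1/2$ become exactly $1/(1+\beta)$ and $1/(2+\beta)$ in the limit. Here $\beta$ is an explicit measure of the list's serial correlation. In particular, DecompPI can lose almost all the benefit of a nearly optimal, perfectly random pilot, even with exact value estimates. Centering each action at that day's selection probability restores both guarantees.

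## 1. Introduction

Behavioral health programs often have more patients needing outreach than their staff can reach. Baek, Boutilier, Farias, Jónasson and Yoeli (2023), henceforth BBFJY, study how pilot data can guide this rationing. Their example is Keheala, a tuberculosis adherence platform that made about 26 calls a day to about 210 eligible patients. Their policy, DecompPI, ranks each patient by the difference in expected future adherence, under the pilot, between being called and not being called.

Two pilots appear in that work.

1. The theory concerns $\mathsf{RAND}(\gamma)$, which calls patients independently with probability $\gamma$.
2. The case study represents the actual pilot by $\mathsf{Baseline}$, a daily lottery that calls $B$ eligible patients uniformly at random.

BBFJY regard the difference as a technical convenience (their §5.4.4) and recommend DecompPI after practically random pilots (their §6.1). They leave the analysis of other pilots open. We therefore ask: *How far do the guarantees extend to the lottery that a capacity-constrained program actually runs?*

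### 1.1 Can a Fair Coin Mislead?

Consider two patients and one call per day, assigned by a coin toss when both are eligible. The first patient benefits substantially from calls and eventually recovers for good. The second benefits very little and is almost always eligible.

If the second patient is not called today, the first must still be waiting. If he is called, she may already have recovered, in which case he will get almost every remaining call. His intervention value credits today's call with all these later calls. Over a long horizon he is ranked first, and she is almost never called.

In a large program, one call reveals very little about the length of the list. However, the resulting bias accumulates over every day on which that information remains relevant.

### 1.2 This Paper

Our first contribution is a formula for the intervention values under the lottery (Proposition 2). It allows heterogeneous patients and accounts for the effect of calls on the list.

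Our second and main contribution is a pair of lower-bound constructions with matching guarantees (Theorems 1 and 2). They give the worst-case ratio $1/(1+\beta)$ against the pilot and $1/(2+\beta)$ against the optimum, for every budget. With a list of size $\mu$, the loss first appears at horizons of order $\mu^2/B$.

Our third contribution is to show that recording the daily length of the list suffices to remove the loss (Theorem 3).

## 2. Literature Review

### 2.1 Known Model

Guha et al. (2010) give constant-factor policies for structured restless bandits with known parameters. The factor $1/2$ in BBFJY comes from adapting an argument of Gong et al. (2022) for reusable resources. We use BBFJY's null intervention values and their division of the optimal policy's calls into available and unavailable ones. Our treatment of approximate indices is the usual one for approximate greedy algorithms (Goundan and Schulz 2007). One construction embeds the familiar bad example for greedy online matching (Karp et al. 1990).

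### 2.2 Unknown Model

The closest result is Proposition 1 of BBFJY. It shows that DecompPI can be strictly worse than a pilot that follows a priority rule, because a call reveals the system state. The mechanism we study is of the same kind. We show that uniform randomization does not remove it, and we determine its worst-case size.

Chen and Peng (2025) characterize when multi-agent value functions decompose, and bound the decomposition error. They study policy evaluation, while we study the policy obtained from the values. Centering an action at its probability is an established device (Robinson 1988, Greenewald et al. 2017). Our contribution there is the performance guarantee.

### 2.3 Healthcare Systems

Boutilier et al. (2024) show how limited capacity affects the effect size and power of trials such as Keheala's. Li et al. (2023) study estimation under queueing interference. These papers concern the evaluation of a treatment rather than the ranking of patients.

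## 3. Model and Policy

### 3.1 Model

We use the two-state model of BBFJY. There are $N$ patients, $T$ days, an integer budget $B\ge1$, and a deterministic starting profile. Patient $i$ has state $S_{it}\in\{0,1\}$ and parameters $p_i,g_i\in[0,1/2]$ and $\tau_i\in[0,1-p_i]$. The patient is *eligible* when $D_{it}=1-S_{it}$ equals one.

A policy calls at most $B$ eligible patients each day, and $A_{it}$ indicates a call. Put $\lambda_i=1-p_i-g_i$. Given the past, patients move independently according to

$$\Pr(S_{i,t+1}=1\mid\text{past})=p_i+\lambda_iS_{it}+\tau_iA_{it}.\tag{1}$$

The reward from patient $i$ from day $t$ onward is $G_{it}=\sum_{s=t}^TS_{i,s+1}$. The policy $\mathsf{NULL}$ makes no calls, and $\mathsf{OPT}$ maximizes expected total reward. Let $W(\pi)$ be the expected total reward of $\pi$ minus that of $\mathsf{NULL}$. The *null intervention values* are

$$\bar z_{it}=\tau_i\sum_{k=0}^{T-t}\lambda_i^k .$$

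They are nonnegative and nonincreasing in $t$.

### 3.2 Decomposed Policy Iteration after a Lottery

Under any policy, let $Z_t=\sum_iD_{it}$ and $\Gamma_t=B/\max\{B,Z_t\}$. The policy $\mathsf{Baseline}$ calls a uniformly random set of $\min\{B,Z_t\}$ eligible patients, so each is called with probability $\Gamma_t$. Its intervention values are

$$z_{it}=\mathbb E[G_{it}\mid D_{it}=1,A_{it}=1]-\mathbb E[G_{it}\mid D_{it}=1,A_{it}=0].$$

As in BBFJY, an expectation given a null event is zero. We write $\mathsf{DPI}$ for DecompPI($\mathsf{Baseline}$). It calls up to $B$ eligible patients with the largest positive $z_{it}$, breaking ties arbitrarily.

For comparison, BBFJY prove two bounds when the pilot is $\mathsf{RAND}(\gamma)$. If $B\ge\gamma N$, DecompPI is at least as good as the pilot. For any budget, its improvement is at least

$$\frac{W(\mathsf{OPT})}{2(1+\gamma\bar M)},\qquad \bar M=\max_i\frac{\tau_i\lambda_i}{(p_i+g_i)(1-p_i)}.\tag{2}$$

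## 4. Theoretical Limits and Guarantees

All proofs appear in the e-companion. We first make the example of Section 1.1 precise.

**Proposition 1.** *There are instances with $N=2$, $B=1$ and $\bar M=1$ for which $W(\mathsf{DPI})/W(\mathsf{Baseline})\to0$ as $T\to\infty$.*

The factor in (2) is at least $1/4$ on these instances. We next turn to the regime emphasized by BBFJY, where calls are scarce and that factor approaches $1/2$.

### 4.1 Intervention Values under the Lottery

Let $\bar D_{it}$ and $\bar Z_t$ denote eligibility and list length under $\mathsf{NULL}$. Put $a_{it}=\mathbb E\bar D_{it}$, $\mu_t=\mathbb E\bar Z_t$ and $\mu=\min_{t\le T}\mu_t$. An instance is *stable* if $\mu>0$ and $\mu_t\le2\mu$ for all $t\le T$. Define

$$\gamma=\frac B\mu,\qquad \kappa_k=\max_i\tau_i(1-g_i)^k,\qquad K=1+\sum_{k=0}^{T-1}\kappa_k,$$

$$\epsilon=\sqrt{\gamma K},\qquad\theta=\frac{BT}{\mu^2},\qquad\eta=\epsilon(1+\theta).$$

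The quantity $K$ bounds the total effect of one call. Thus $\gamma K$ measures scarcity, as $\gamma\bar M$ does in (2). Our results are sharp as $\eta\to0$.

The decisive parameter is

$$\beta=\max_t\sum_{s=t+1}^T\rho_{ts},\qquad\text{where}\quad\rho_{ts}=\frac{B\operatorname{Cov}(\bar Z_t,\bar Z_s)}{\mu_t\,\mu_s^2}.\tag{3}$$

To first order, $\rho_{ts}$ is the increase in day $s$'s call probability that a call on day $t$ predicts. The covariance equals $\sum_ja_{jt}(1-a_{jt})\lambda_j^{s-t}$. Hence $0\le\rho_{ts}\le\gamma/\mu$ and $0\le\beta\le\theta$.

Let $P_i(k)$ be the $k$-step transition probability from state 0 to state 0 for patient $i$ under $\mathsf{NULL}$. Throughout, $C$, $c$ and $\epsilon_0$ denote positive absolute constants.

**Proposition 2.** *In a stable instance with $\epsilon\le\epsilon_0$, whenever $a_{it}>0$,*

$$\Big|z_{it}-\bar z_{it}-\sum_{s>t}\rho_{ts}P_i(s-t)\,\bar z_{is}\Big|\le C\eta\,\bar z_{it}.$$

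The lottery therefore inflates the values of patients who *stay* eligible, by a factor of up to $1+\beta$. Patients who lapse rarely and briefly receive almost no inflation.

### 4.2 Lower Bounds and Matching Guarantees

**Theorem 1 (Main Result).** *Fix any budget $B\ge1$ and any $b>0$. Each statement below holds along some sequence of stable instances with $\eta\to0$, $\gamma\bar M\to0$ and $\beta\to b$.*

$$\text{(a)}\quad\frac{W(\mathsf{DPI})}{W(\mathsf{Baseline})}\to\frac1{1+b}\quad\text{while}\quad\frac{W(\mathsf{Baseline})}{W(\mathsf{OPT})}\to1.$$

$$\text{(b)}\quad\frac{W(\mathsf{DPI})}{W(\mathsf{OPT})}\to\frac1{2+b}.$$

These constructions are the worst possible.

**Theorem 2.** *Every stable instance satisfies*

$$W(\mathsf{DPI})\ge\frac{1-C\eta}{1+\beta}\,W(\mathsf{Baseline}),\qquad W(\mathsf{DPI})\ge\frac{1-C\eta}{2+\beta}\,W(\mathsf{OPT}).$$

**Corollary 1 (Critical horizon).** *Along stable instances with $\epsilon\to0$ and $T=o(\mu^2/B)$, $\mathsf{DPI}$ retains the factors $1-o(1)$ and $1/2-o(1)$. Conversely, for every $\delta>0$ there is a constant $\theta_0$ with the following property. For every $B$, some stable instances with $\epsilon\to0$ and $T\le\theta_0\mu^2/B$ have $W(\mathsf{DPI})\le\delta\,W(\mathsf{Baseline})$.*

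Two observations follow. First, the values $z_{it}$ are exact, so replicating the pilot does not reduce the loss. Second, the factor in (2) tends to $1/2$ along both sequences in Theorem 1. The failure of the guarantees is thus caused by replacing independent calls with a lottery.

### 4.3 Robustness through Centering

Suppose the pilot records $Z_t$, and hence $\Gamma_t$. Define, under $\mathsf{Baseline}$,

$$\tilde z_{it}=\frac{\mathbb E[(A_{it}-\Gamma_t)G_{it}\mid D_{it}=1]}{\mathbb E[\Gamma_t(1-\Gamma_t)\mid D_{it}=1]},$$

with value zero if the denominator vanishes. Estimating this index still requires only prediction from pilot data.

**Theorem 3.** *The policy that uses $\tilde z_{it}$ in place of $z_{it}$ satisfies both bounds of Theorem 2 with $\beta$ replaced by $0$ and $\eta$ replaced by $\epsilon+Te^{-c\mu}$.*

Since $\epsilon+Te^{-c\mu}\le C\eta$, this policy is asymptotically optimal on the instances of Theorem 1(a).

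## 5. Conclusions, Implications, and Future Directions

A lottery treats the patients on a given day's list equally, but winning it still predicts a shorter list in the future. The parameter $\beta$ determines what this information costs DecompPI in the worst case.

### 5.1 Managerial Implications

Programs should record daily selection probabilities. When these are unavailable, $BT/\mu^2$ is a simple diagnostic. With Keheala's reported averages of 26 calls, 210 eligible patients and 118 days of enrollment, it is about $0.07$. This is consistent with BBFJY's favorable simulations, although our model omits staggered enrollment and changes in staffing.

### 5.2 Limitations and Future Directions

The ratios are exact only in the limit $\eta\to0$. We have not optimized constants, $K$ can be much larger than $\bar M$, and the construction for Theorem 1(b) is very large. The lower bounds concern DecompPI as defined, through conditional expected returns. They do not apply to a method that knows the two-state model is correct and fits its transitions directly. Sharp ratios for short lists and for random staffing remain open.

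---

# E-companion

## A1. Sample Path Coupling

Draw independent uniform variables $U_{it}$ on $[0,1]$. Under every policy, set $S_{i,t+1}=1$ exactly when $U_{it}$ is at most the right side of (1). Implement each day's lottery by independently ordering all patients at random and calling the first $B$ eligible ones. Let $\mathcal H_t$ be the history through the calls of day $t$, including the uniforms of earlier days.

The right side of (1) is nondecreasing in the state and the action. By induction, $L_{it}=\bar D_{it}-D_{it}\in\{0,1\}$. We call the patient *lifted* when $L_{it}=1$. Given $\mathcal H_t$, the variables $L_{i,t+1}$ are independent, with

$$\mathbb E[L_{i,t+1}\mid\mathcal H_t]=\lambda_iL_{it}+\tau_iA_{it}.\tag{A1}$$

Iterating gives

$$\mathbb E[L_{is}\mid\mathcal H_t]=\lambda_i^{s-t}L_{it}+\sum_{u=t}^{s-1}\tau_i\lambda_i^{s-u-1}\mathbb E[A_{iu}\mid\mathcal H_t].\tag{A2}$$

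Since $L_{i1}=0$ and $\tau_i\lambda_i^k\le\kappa_k$, every policy satisfies

$$W(\pi)=\sum_{i,t}\mathbb EL_{i,t+1}=\sum_{i,t}\bar z_{it}\,\mathbb EA_{it},\qquad\sum_i\mathbb EL_{is}\le BK.\tag{A3}$$

The identity in (A3) is due to BBFJY. On $\{D_{it}=1\}$ we have $\bar D_{it}=1$ and $L_{it}=0$. On this event, therefore,

$$\mathbb E[G_{it}\mid\mathcal H_t]=\text{constant}+\sum_{s\ge t}\bar z_{is}\,\mathbb E[A_{is}\mid\mathcal H_t].\tag{A4}$$

## A2. Proof of Proposition 2

Take $\epsilon_0$ sufficiently small and put $\gamma_s=B/\mu_s\in[\gamma/2,\gamma]$. We repeatedly use $1/\mu\le\gamma\le\epsilon^2$ and $BK=\epsilon^2\mu$. In particular, $\mu$ is large. Implied constants in this section are absolute.

Fix $i,t$ with $a_{it}>0$, and let $\Pr'$ and $\mathbb E'$ denote conditioning on $\bar D_{it}=1$. This event depends only on patient $i$'s uniforms before day $t$. Under $\Pr'$, the lotteries remain uniform, and (A1) remains valid for all $j\ne i$ and for $i$ from day $t$ onward. Define

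$$X_s=\sum_{j\ne i}(\bar D_{js}-a_{js}),\qquad\Lambda_s=\sum_{j\ne i}L_{js},$$

so that

$$Z_s=\mu_s+X_s-\Lambda_s+(D_{is}-a_{is}).\tag{A5}$$

The process $X$ is independent of patient $i$'s uniforms. Each $X_s$ is a centered sum of independent Bernoulli variables, so $\mathbb E'X_s^2\le2\mu$ and $\mathbb E'X_s^4\le C\mu^2$.

The proof has four steps. Step 1 shows that calls barely change the list. Step 2 linearizes the call probability. Step 3 computes what a call reveals about later calls, and Step 4 bounds its causal effect on them.

### A2.1 Step 1: The list stays long

**Lemma A1.** *Let $\mathcal B_s=\{X_s<-\mu/8\}\cup\{\Lambda_s>\mu/4\}$. Under every policy and for every $s\le T$, we have $Z_s\ge\mu/2$ outside $\mathcal B_s$, and*

$$\mathbb E'\Lambda_s\le\epsilon^2\mu,\qquad{\Pr}'(\mathcal B_s)\le2e^{-c\mu},\qquad\mathbb E'|\Gamma_s-\gamma_s|\le C\epsilon\gamma.$$

*Proof.* The bound on $Z_s$ follows from (A5), and the bound on $\mathbb E'\Lambda_s$ from (A2).

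For $u\le s$, put $M_u=\prod_{j\ne i}(1+\lambda_j^{s-u}L_{ju})$. By (A1) and conditional independence,

$$\mathbb E'[M_{u+1}\mid\mathcal H_u]=\prod_{j\ne i}\big(1+\lambda_j^{s-u}L_{ju}+\tau_j\lambda_j^{s-u-1}A_{ju}\big)\le M_u\,e^{B\kappa_{s-u-1}}.$$

Hence $\mathbb E'2^{\Lambda_s}\le e^{\epsilon^2\mu}$, and Markov's inequality gives $\Pr'(\Lambda_s>\mu/4)\le e^{-c\mu}$. Chernoff's bound gives $\Pr'(X_s<-\mu/8)\le e^{-\mu/256}$.

Outside $\mathcal B_s$ we have $|\Gamma_s-\gamma_s|\le2B|Z_s-\mu_s|/\mu^2$. The last claim follows from $\mathbb E'|Z_s-\mu_s|\le\sqrt{2\mu}+\epsilon^2\mu+1\le C\epsilon\mu$ and $e^{-c\mu}\le C\epsilon\gamma$. ∎

For the rest of this section the policy is $\mathsf{Baseline}$.

**Lemma A2.** *For $s\ge t$, $\Pr'(L_{is}=1)\le6\epsilon^2$.*

*Proof.* Lemma A1, applied with $u$ in place of $t$, gives $\mathbb EA_{iu}\le\mathbb E[\Gamma_u\bar D_{iu}]\le2\gamma a_{iu}$. This is trivial if $a_{iu}=0$. For $u<t$ we have $a_{it}\ge a_{iu}(1-p_i)^{t-u}$. Also $\lambda_i\le(1-p_i)(1-g_i)$ and $p_i\le1/2$. Thus (A2) gives

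$${\Pr}'(L_{it}=1)=\frac{\mathbb EL_{it}}{a_{it}}\le4\gamma\sum_{u<t}\tau_i(1-g_i)^{t-u-1}\le4\epsilon^2.$$

For $u\ge t$ we have $\mathbb E'A_{iu}\le\mathbb E'\Gamma_u\le2\gamma$. By (A2), these later calls add at most $2\epsilon^2$. ∎

Let $\widehat\Pr$ and $\hat{\mathbb E}$ denote conditioning on $D_{it}=1$. This is $\Pr'$ conditioned further on $L_{it}=0$, so $\widehat\Pr\le2\Pr'$.

### A2.2 Step 2: Linearizing the call probability

Put $n_s=\mathbb E'Z_s$, $\omega=\gamma/\sqrt\mu$ and $\tilde X_s=-BX_s/\mu_s^2$. By (A5), $|n_s-\mu_s|\le2\epsilon^2\mu$. In particular, $n_s\ge\mu/2\ge B$.

**Lemma A3.** *In $L^2(\Pr')$, $\ \|\Gamma_s-B/n_s-\tilde X_s\|\le C\epsilon\omega$.*

*Proof.* Sums over $j$ exclude $i$. Let $\sigma$ be the largest standard deviation of $\sum_jy_jL_{js}$ over all $s\le T$ and all weights $y_j\in[0,1]$. We first show that $\sigma\le C\epsilon\sqrt\mu$.

Set $\xi_{ju}=L_{j,u+1}-\lambda_jL_{ju}-\tau_jA_{ju}$ and $w_{ju}=y_j\tau_j\lambda_j^{s-u-1}\le\kappa_{s-u-1}$. Then

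$$\sum_jy_jL_{js}=\sum_{u<s}\sum_jy_j\lambda_j^{s-u-1}\xi_{ju}+\sum_{u<s}\sum_jw_{ju}(A_{ju}-\Gamma_uD_{ju})+\sum_{u<s}\Gamma_u\sum_jw_{ju}D_{ju}.$$

In the first sum, the $\xi_{ju}$ are orthogonal, and $\mathbb E'\xi_{ju}^2\le\mathbb E'L_{j,u+1}-\lambda_j^2\,\mathbb E'L_{ju}$. The resulting bound on the variance telescopes to $\mathbb E'\Lambda_s\le BK$.

The second sum has martingale differences in $u$. The call indicators of a lottery are nonpositively correlated, so the $u$th difference has variance at most $B\kappa_{s-u-1}^2$. The total variance is again at most $BK$.

The $u$th term of the third sum is $\kappa_{s-u-1}\Gamma_uY$, where $Y$ is a sum of the $D_{ju}$ with deterministic weights in $[0,1]$. Both $Y$ and $Z_u$ have standard deviation at most $2\sqrt\mu+\sigma$. Since $0\le Y\le Z_u$ and $n_u\ge B$,

$$\Big|\Gamma_uY-\frac{B\,\mathbb E'Y}{n_u}\Big|\le\frac B{n_u}\big(|Y-\mathbb E'Y|+|Z_u-n_u|\big).$$

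So $\Gamma_uY$ has standard deviation at most $4\gamma(2\sqrt\mu+\sigma)$. Adding the three bounds gives

$$\sigma\le2\epsilon\sqrt\mu+4\epsilon^2(2\sqrt\mu+\sigma),$$

and hence $\sigma\le C\epsilon\sqrt\mu$.

By (A5), $Z_s=n_s+X_s+R$ with $\|R\|\le\sigma+1\le C\epsilon\sqrt\mu$. Outside $\mathcal B_s$, both $Z_s$ and $n_s+X_s$ are at least $\mu/2$. Apply the mean value theorem to $x\mapsto B/x$ between these two points, and then Taylor's theorem at $n_s$. This yields

$$|\Gamma_s-B/n_s-\tilde X_s|\le\frac{C\gamma}\mu\Big(|R|+\frac{X_s^2}\mu+\epsilon^2|X_s|\Big).$$

The right side has norm at most $C\epsilon\omega$. On $\mathcal B_s$, the left side is at most $2+|X_s|$. By Cauchy–Schwarz this event contributes an exponentially small amount, whereas $\epsilon\omega\ge\mu^{-2}$. ∎

### A2.3 Step 3: What a call reveals

Put $\hat\Gamma=\hat{\mathbb E}\Gamma_t$, $V=\Gamma_t-\hat\Gamma$ and $\phi_s=\hat{\mathbb E}[VA_{is}]$ for $s\ge t$.

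**Lemma A4.** *For $s>t$, $\ \phi_s=\gamma_t\rho_{ts}P_i(s-t)+O(\epsilon\omega^2)$.*

*Proof.* Since $\mathbb E'\tilde X_t=0$, Lemma A2 and Cauchy–Schwarz give $|\hat{\mathbb E}\tilde X_t|\le2|\mathbb E'[\tilde X_tL_{it}]|\le C\epsilon\omega$. By Lemma A3, both $V-\tilde X_t$ and $\Gamma_s-B/n_s-\tilde X_s$ therefore have norm $O(\epsilon\omega)$ in $L^2(\widehat\Pr)$. Each $\tilde X_s$ has norm $O(\omega)$.

For $s\ge t$, averaging over day $s$'s lottery gives $\phi_s=\hat{\mathbb E}[V\Gamma_sD_{is}]$. Also $\hat{\mathbb E}[V\bar D_{is}]=P_i(s-t)\hat{\mathbb E}V=0$. Using $D_{is}=\bar D_{is}-L_{is}$ and (A2), we obtain

$$\phi_s=\hat{\mathbb E}\big[V(\Gamma_s-B/n_s)D_{is}\big]-\frac B{n_s}\sum_{u=t}^{s-1}\tau_i\lambda_i^{s-u-1}\phi_u.$$

The first term is $O(\omega^2)$. The second has absolute value at most $2\epsilon^2\max_u|\phi_u|$. Hence $\max_u|\phi_u|=O(\omega^2)$, and

$$\phi_s=\hat{\mathbb E}[\tilde X_t\tilde X_sD_{is}]+O(\epsilon\omega^2)=\frac{\mathbb E'[\tilde X_t\tilde X_sD_{it}D_{is}]}{\Pr'(L_{it}=0)}+O(\epsilon\omega^2).$$

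Under $\Pr'$ we have $|D_{it}D_{is}-\bar D_{is}|\le L_{it}+L_{is}$. The fourth moment bound gives $\|\tilde X_t\tilde X_s\|=O(\omega^2)$. By Lemma A2, we may replace $D_{it}D_{is}$ by $\bar D_{is}$, and the denominator by one, at a cost of $O(\epsilon\omega^2)$. Independence then gives

$$\mathbb E'[\tilde X_t\tilde X_s\bar D_{is}]=P_i(s-t)\frac{B^2}{\mu_t^2\mu_s^2}\,\mathbb E[X_tX_s].$$

Finally, $\mathbb E[X_tX_s]$ differs from $\operatorname{Cov}(\bar Z_t,\bar Z_s)$ by at most one, which costs at most $\omega^2/\mu$. ∎

### A2.4 Step 4: What a call causes

Put $\psi_s=\hat{\mathbb E}[(A_{it}-\Gamma_t)A_{is}]$.

**Lemma A5.** $\sum_{s>t}|\psi_s|\le C\gamma(\epsilon^2+Te^{-c\mu})$.

*Proof.* Run two copies of $\mathsf{Baseline}$, marked $+$ and $-$, with the same uniforms and orderings. Modify them only on day $t$, and only if $D_{it}=1$ and $Z_t>B$. In that case, copy $+$ calls $i$ and the first $B-1$ other eligible patients, while copy $-$ calls the first $B$ others. Given the state, these have the laws of $\mathsf{Baseline}$ conditioned on $A_{it}=1$ and on $A_{it}=0$. Hence

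$$\psi_s=\hat{\mathbb E}\big[\Gamma_t(1-\Gamma_t)(A^+_{is}-A^-_{is})\big].$$

Both copies are feasible policies, so Lemma A1 applies to each. Define

$$\Delta^A_s=\mathbb E'\sum_{j=1}^N|A^+_{js}-A^-_{js}|,\qquad\Delta^D_s=\mathbb E'\sum_{j=1}^N|D^+_{js}-D^-_{js}|.$$

We have $\Delta^A_t\le2$. By (1) and the shared uniforms, $\Delta^D_s\le\sum_{u=t}^{s-1}\kappa_{s-u-1}\Delta^A_u$.

Suppose both lists on a day $s>t$ have length at least $\mu/2$. Transform one into the other through their union, one patient at a time. A single change affects the called set only if that patient is among the first $B$ on the longer list. This has probability at most $2\gamma$, and it changes two call indicators. In all cases the two called sets differ in at most $2B$ indicators. Therefore

$$\Delta^A_s\le4\gamma\Delta^D_s+8Be^{-c\mu}.$$

For $\Sigma=\sum_{s>t}\Delta^A_s$, it follows that $\Sigma\le4\epsilon^2(2+\Sigma)+8BTe^{-c\mu}$. Since $\Gamma_t\le2\gamma$ outside $\mathcal B_t$, we also have $|\psi_s|\le4\gamma\Delta^A_s+4e^{-c\mu}$. Sum over $s$, and decrease $c$ to absorb factors polynomial in $\mu$. ∎

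### A2.5 Combining the steps

Because $A_{it}$ is binary with mean $\hat\Gamma$ under $\widehat\Pr$,

$$z_{it}=\frac{\hat{\mathbb E}[(A_{it}-\hat\Gamma)G_{it}]}{\hat\Gamma(1-\hat\Gamma)}.$$

Substituting (A4) here and in the definition of $\tilde z_{it}$ gives the exact identities

$$z_{it}=\bar z_{it}+\frac{\sum_{s>t}\bar z_{is}(\phi_s+\psi_s)}{\hat\Gamma(1-\hat\Gamma)},\qquad\tilde z_{it}=\bar z_{it}+\frac{\sum_{s>t}\bar z_{is}\psi_s}{\hat{\mathbb E}[\Gamma_t(1-\Gamma_t)]}.$$

Both denominators equal $\gamma_t(1+O(\epsilon))$ by Lemma A1. Now apply Lemmas A4 and A5, using $\bar z_{is}\le\bar z_{it}$, $\beta\le\theta$, $T\omega^2/\gamma=\theta$ and $Te^{-c\mu}\le C\epsilon\theta$. This proves Proposition 2. It also proves

$$|\tilde z_{it}-\bar z_{it}|\le C(\epsilon^2+Te^{-c\mu})\,\bar z_{it}.\tag{A6}$$

∎

## A3. Proof of Theorems 2 and 3

**Lemma A6.** *Consider a stable instance with $\epsilon\le\epsilon_0$, and put $W_0=\sum_{i,t}\gamma_ta_{it}\bar z_{it}$. Then $W(\mathsf{Baseline})=(1+O(\epsilon))W_0$.*

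*Let $\mathsf{ALG}$ be an index policy whose indices lie in $[c_1\bar z_{it},c_2\bar z_{it}]$ whenever $a_{it}>0$, where $0<c_1\le c_2$. With $\alpha=c_2/c_1$,*

$$W(\mathsf{OPT})\le(1+\alpha)W(\mathsf{ALG}),\qquad(1-C\epsilon)W(\mathsf{Baseline})\le\alpha W(\mathsf{ALG}).$$

*Proof.* Any set $J$ of at most $B$ patients eligible under $\mathsf{ALG}$ satisfies

$$\sum_{i\in J}\bar z_{it}\le\alpha\sum_i\bar z_{it}A_{it}.\tag{A7}$$

Mark the states and actions of $\mathsf{OPT}$ with stars. By (A3) and (A7), its calls to patients eligible under $\mathsf{ALG}$ contribute at most $\alpha W(\mathsf{ALG})$.

For its other calls, fix $i$ with $\tau_i>0$. Let $e_t=\Pr(S_{it}=1,S^*_{it}=0)$ and $f_t=\Pr(S_{it}=1,A^*_{it}=1)$. Checking the possible pairs of states gives

$$e_{t+1}=\mathbb E\big(\lambda_i(S_{it}-S^*_{it})+\tau_i(A_{it}-A^*_{it})\big)^+\le e_t-\tau_if_t+\tau_i\mathbb EA_{it}.$$

Since $e_1=0$, we get $\sum_{u\le t}f_u\le\sum_{u\le t}\mathbb EA_{iu}$ for every $t$. Summation by parts gives $\sum_t\bar z_{it}f_t\le\sum_t\bar z_{it}\mathbb EA_{it}$. These calls therefore contribute at most $W(\mathsf{ALG})$, which proves the comparison with $\mathsf{OPT}$.

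Next, Lemma A1 shows that every policy $\pi$ satisfies

$$\big|\mathbb E[\Gamma_tD_{it}]-\gamma_t(a_{it}-\mathbb EL_{it})\big|\le\mathbb E\big[|\Gamma_t-\gamma_t|\bar D_{it}\big]\le C\epsilon\gamma_ta_{it}.$$

Using $\gamma_t\bar z_{it}\le\epsilon^2$ and (A3), we obtain

$$(1-C\epsilon)W_0-\epsilon^2W(\pi)\le\sum_{i,t}\bar z_{it}\,\mathbb E[\Gamma_tD_{it}]\le(1+C\epsilon)W_0.$$

For $\mathsf{Baseline}$, the middle expression equals $W(\mathsf{Baseline})$. For $\mathsf{ALG}$, it is at most $\alpha W(\mathsf{ALG})$, by (A7) with $J$ drawn by lottery. The remaining claims follow. ∎

Since $W\ge0$, both theorems are trivial unless their error terms are small. For Theorem 2, Proposition 2 lets us apply Lemma A6 with $c_1=1-C\eta$ and $c_2=1+\beta+C\eta$. For Theorem 3, use (A6) instead. ∎

## A4. Proof of Theorem 1 and Corollary 1

### A4.1 A list with a long memory

Both constructions use a large integer $k$ and a much larger integer $m$. We first let $m\to\infty$ with all other construction parameters fixed. In each construction $\mu_t/m\to\nu$ uniformly in $t$, where $\nu=k$ in part (a) and $\nu=1$ in part (b). Set

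$$H=\lceil2b\nu^3m^2/B\rceil,\qquad T=k^2H.$$

Include $2m$ *bystanders* with $(p,g,\tau)=(\frac1{2H},\frac1{2H},0)$, half of whom start in each state. They contribute $m$ to every $\mu_t$. Their contribution to $\operatorname{Cov}(\bar Z_t,\bar Z_s)$ is

$$\frac m2\big(1-(1-1/H)^{2(t-1)}\big)(1-1/H)^{s-t}.$$

We check below that the other patients contribute $o(1)$ to $\sum_s\rho_{ts}$, and that $K$ and $\bar M$ stay bounded as $m\to\infty$. It follows that the instances are eventually stable, $\theta\to2b\nu k^2$, $\eta\to0$, $\gamma\bar M\to0$, and

$$\max_t\sum_{s>t}\Big|\rho_{ts}-\frac bH(1-e^{-2t/H})e^{-(s-t)/H}\Big|\to0.\tag{A8}$$

In particular, $\beta\to b$ when $m\to\infty$ and then $k\to\infty$. Bystanders have intervention value zero, so $\mathsf{DPI}$ never calls them.

### A4.2 Part (a)

Fix $v\in(\frac1{1+b},1)$ and add two groups.

| Group | Number | $(p,g,\tau)$ | Initially eligible |
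|---|---|---|---|
| Responsive | $k(k-1)m$ | $\big(\frac{k-1}{2k},\frac1{2k},\frac12\big)$ | $(k-1)m$ |
| Decoy | $\lceil\sqrt m\rceil$ | $\big(0,\frac12,\frac v2\big)$ | all |

Then $\mu_t=km+\lceil\sqrt m\rceil$, $K\le1+k$ and $\bar M\le1$. Both groups have $\lambda=1/2$, so they contribute at most $B/\mu^2$ to $\sum_s\rho_{ts}$.

A responsive patient has $\bar z_{it}=1-2^{-(T-t+1)}$ and $P_i(j)\le1/k+2^{-j}$. A decoy has $v$ times that null value, and $P_i(j)=1$. Write $\beta_t=\sum_{s>t}\rho_{ts}$. Uniformly over $kH\le t\le T-kH$, Proposition 2 and (A8) give

$$z_{\text{decoy},t}=v(1+\beta_t)+o(1),\qquad z_{\text{responsive},t}\le1+\beta_t/k+o(1),$$

$$b(1-e^{-k})^2-o(1)\le\beta_t\le b+o(1).$$

Since $v(1+b)>1$, the decoys rank first on these days once $k$, and then $m$, is large.

On such a day, a responsive patient is called only if fewer than $B$ decoys are eligible. Decoys are always eligible under $\mathsf{NULL}$. By (A3) and Markov's inequality, this event has probability at most $BK/(\sqrt m-B)\to0$. Therefore

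$$W(\mathsf{DPI})\le BT\,(v+2/k+o(1)).$$

Lemma A6 gives $W(\mathsf{Baseline})=BT(1-1/k+o(1))$, and (A3) gives $W(\mathsf{OPT})\le BT$.

Let $m\to\infty$, then $k\to\infty$, then $v\downarrow1/(1+b)$, and take a diagonal sequence. Theorem 2 supplies the matching lower bound on the ratio. ∎

For the second assertion of Corollary 1, fix $b,v,k$ so that the ranking above holds and $(v+2/k)/(1-1/k)<\delta$. Then $\theta\to2bk^3$ as $m\to\infty$, whatever the budget. The first assertion follows from Theorem 2 and $\beta\le\theta$. ∎

### A4.3 Part (b)

Fix $v\in(0,1+b)$ and $\delta\in(0,1)$. Put $z^*=k^2(1-1/e)$. To the bystanders add two groups, all initially eligible.

| Group | Number | $(p,g,\tau)$ |
|---|---|---|
| Lasting | $Bk$ | $(1/T,\ 0,\ 1/H)$ |
| Fleeting | $\lceil e^{k^2}\rceil$ | $(k/H,\ 0,\ vz^*k/H)$ |

The group sizes do not depend on $m$. Hence $\mu_t=m+O(1)$, and these patients contribute $O(BT/m^3)\to0$ to $\sum_s\rho_{ts}$. Both $K\le1+T\max_i\tau_i$ and $\bar M=\max\{k^2,vz^*\}$ are bounded in $m$. From here on, $o(1)$ refers to letting $m\to\infty$ and then $k\to\infty$.

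**Ranking.** Uniformly over $t\le3kH$, the null values are $z^*(1+o(1))$ for lasting patients and $vz^*(1+o(1))$ for fleeting patients. Later values are no larger.

A lasting patient has $P_i(j)\ge1-1/k$ for $j\le kH$. A fleeting patient has $\sum_{j\ge1}P_i(j)\le H/k$. By Proposition 2 and (A8), uniformly over $\sqrt k\,H\le t\le2kH$,

$$z_{\text{lasting},t}=z^*(1+b+o(1)),\qquad z_{\text{fleeting},t}=z^*(v+o(1)).$$

Lasting patients therefore rank first on these days.

**Eligibility.** Let $t_\pm=\lfloor(1\pm\delta)kH\rfloor$. Patients in these groups never return to state 0. Three facts hold under any policy.

1. *If lasting patients receive at most $Bt_-$ calls before a given day $t\le2kH$, then with probability $1-o(1)$ at least $B$ of them remain eligible through day $t$.* The number who leave through a call with $p<U\le p+\tau$ is dominated by $\operatorname{Binomial}(Bt_-,1/H)$. By Chebyshev's inequality, it is at most $(1-\delta/2)Bk$ with probability $1-o(1)$. Every other departure also occurs under $\mathsf{NULL}$, and there are at most $2B$ of those in expectation. Markov's inequality completes the claim.

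2. *With probability $1-o(1)$, at least $B$ fleeting patients remain eligible through day $t_-$.* Under $\mathsf{NULL}$, their number on that day is binomial with mean $(1+o(1))e^{\delta k^2}$. The expected number lifted is at most $Bt_-\cdot vz^*k/H=O(k^4)$. Apply Chebyshev's and Markov's inequalities.

3. *For large $m$, the probability that any fleeting patient is eligible after day $t_+$ is at most $3e^{-\delta k^2}$.* This follows from a union bound under $\mathsf{NULL}$.

**Rewards.** Each call removes a lasting patient permanently with probability at least $1/H$. So $\mathsf{DPI}$ makes at most $BkH$ calls to that group in expectation.

By the ranking and facts 1 and 3, its expected number of calls to fleeting patients is at most

$$B\big(\sqrt k\,H+o(1)\,t_-+(t_+-t_-)+3Te^{-\delta k^2}\big)=BkH(2\delta+o(1)).$$

Thus (A3) gives

$$W(\mathsf{DPI})\le z^*BkH\,(1+2\delta v+o(1)).$$

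Now consider calling only fleeting patients for $t_-$ days, and then only lasting patients for $t_-$ days. Facts 1 and 2 show that

$$W(\mathsf{OPT})\ge z^*BkH\,\big((1-\delta)(1+v)-o(1)\big).$$

Let $\delta\downarrow0$ and $v\uparrow1+b$, and take a diagonal sequence. The ratio has limit superior at most $1/(2+b)$, and Theorem 2 shows that it converges to this value. ∎

## A5. Proof of Proposition 1

Let $T$ be large and put $h=T^{-1/2}$. Patient 1 has $(p,g,\tau)=(1/T,0,1/T)$, and patient 2 has $(p,g,\tau)=(0,1/2,h)$. Both start eligible. Then $\bar M=1$, $\bar z_{1t}=1-(1-1/T)^{T-t+1}\le1$, and $h\le\bar z_{2t}\le2h$.

By (A2), given any history in which patient 2 is currently eligible, he is ineligible on any later day with probability at most $2h$. This holds under every policy.

Under $\mathsf{Baseline}$, patient 1 is eligible on any given day with probability at least $(1-2/T)^T\ge e^{-3}$. When eligible, she is called with probability at least $1/2$. So (A3) gives $W(\mathsf{Baseline})\ge cT$.

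**Patient 1 has a bounded index.** Couple any two continuations of $\mathsf{Baseline}$ in which she is initially eligible. On each day, patient 2 moves to state 0 in both with probability at least $1/2$. If her states still agree at that point, the continuations coincide from then on. On each day until then, her states separate with probability at most $1/T$. They therefore separate with total probability $O(1/T)$, so $|z_{1t}|\le C$.

**Patient 2 has a large index.** Fix $\delta\in(0,1/2)$ and a day $t\in[\delta T,(1-\delta)T]$. For $a\in\{0,1\}$, put $E_a=\{D_{2t}=1,A_{2t}=a\}$ and $y_a(s)=\Pr(D_{1s}=1\mid E_a)$. For $s>t$,

$$\mathbb E[A_{1s}\mid E_a]=\tfrac12y_a(s)+O(h),\qquad\mathbb E[A_{2s}\mid E_a]=1-\tfrac12y_a(s)+O(h).$$

By (1), $y_a(s+1)=(1-\frac3{2T})y_a(s)+O(h/T)$ for $s>t$. At $s=t$ the same relation holds with error $O(1/T)$. Hence

$$y_a(s)=y_a(t)\big(1-\tfrac3{2T}\big)^{s-t}+O(h).$$

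We have $y_0(t)=1$. On the other hand, for large $T$,

$$1-y_1(t)\ge\Pr(D_{1t}=0,D_{2t}=1)\ge1-(1-1/T)^{t-1}-2h\ge\delta/4.$$

So $\mathbb E[A_{2s}\mid E_1]-\mathbb E[A_{2s}\mid E_0]\ge c\delta$ for every $s>t$. By (A4), $z_{2t}\ge c\delta^2\sqrt T$.

For large $T$, $\mathsf{DPI}$ therefore calls patient 1 on these days only when patient 2 is ineligible. By (A3),

$$W(\mathsf{DPI})\le2\delta T+O(\sqrt T).$$

Since $\delta$ was arbitrary, $W(\mathsf{DPI})=o(T)$, while $W(\mathsf{Baseline})\ge cT$. ∎
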